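\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lam}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[Th]{Remark}

\title{Which entries of the tridiagonal Gaussian $\beta$-Ensemble determine its largest eigenvalue at high temperature?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what a given set of entries of the $n\times n$ Dumitriu--Edelman matrix reveals about its largest eigenvalue. If $\beta\to0$ at any rate, this eigenvalue is asymptotically independent of the entire off-diagonal Chi array, which is false for fixed $\beta$. Still for $\beta\to0$, it is asymptotically independent of the entire diagonal if and only if $n\beta\log\log n\to\infty$. When $n\beta\le(\log n)^{1-c}$ for some $c>0$, we treat every deterministic set of entries, by computing the asymptotic joint law of the largest eigenvalue before and after resampling the others. For $n\beta=2\gamma>0$, its fluctuations are carried by exactly four consecutive entries at a random position.
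\end{abstract}

\section{Introduction}

The Gaussian $\beta$-Ensemble is the law of $n$ real particles with density proportional to
\begin{equation}\label{density}
\exp\Big(-\frac14\sum_{i=1}^n\lam_i^2\Big)\prod_{i<j}|\lam_i-\lam_j|^\beta .
\end{equation}
For every $\beta>0$, Dumitriu and Edelman \cite{DE} realized it as the spectrum of
\begin{equation}\label{H}
H=\begin{pmatrix}a_1&b_1&&\\ b_1&a_2&\ddots&\\ &\ddots&\ddots&b_{n-1}\\ &&b_{n-1}&a_n\end{pmatrix},
\qquad a_k\sim\mathcal N(0,2),\quad b_k\sim\chi\big((n-k)\beta\big),
\end{equation}
all variables being independent. We write $\lam=\lam_1>\lam_2>\dots$ for the eigenvalues, $F$ for the distribution function of $\lam$, and $\psi$ for its positive unit eigenvector.

Pakzad \cite{Pak} studied the Poisson limit of the extremes of the Chi array $(b_k)$ when $\beta$ is of order at most $1/n$. Combining it with the Rayleigh bound $\lam\ge\max_k a_k$ and with Gerschgorin's theorem, he showed that $\lam$ has order $\sqrt{\log n}$. More is known about the law of $\lam$. When $n\beta$ converges, $\lam$ is equivalent to
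\[\ell:=2\sqrt{\log n}\]
and has Gumbel fluctuations of order $1/\ell$, by work of Lambert \cite{Lam} extending \cite{Pak2}. On the link with the entries, the closest result we know is that of Dworaczek Guera and Memin \cite{DM}: for constant $n\beta$, large deviations of $\lam/\ell$ are created by a few neighbouring large entries. The top of the spectrum has also been compared with the maxima of the potential for Anderson Hamiltonians \cite{Ast,CLZ}. Localization for the stochastic Airy operator at small $\beta$ is proved in \cite{DL}, and the effect of resampling entries of a Wigner matrix is studied in \cite{BLZ}.

Our aim is to find how far an approach through the entries can go at the scale of the fluctuations. List the entries as $(x_1,\dots,x_{2n-1})=(a_1,b_1,a_2,\dots,a_n)$. For a deterministic set $S$ of indices, put
\[V_S(t):=\Var\,\p(\lam\le t\mid x_j,\ j\in S).\]
The least mean square error in predicting $\one_{\lam\le t}$ from these entries is $F(t)-F(t)^2-V_S(t)$. We call $\lam$ \emph{asymptotically independent} of them if $\sup_tV_S(t)\to0$. In that case $\p(\{\lam\le t\}\cap A)-F(t)\p(A)\to0$, uniformly over $t$ and over all events $A$ that they determine.

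Let $g_j=\partial\lam/\partial x_j$, so that $g_{2k-1}=\psi_k^2$ and $g_{2k}=2\psi_k\psi_{k+1}$. The set of \emph{pivotal} indices is
\[\Pi:=\{j:\ g_j>1/\ell\}.\]
Our first two results assume that $\beta=\beta_n>0$ satisfies
\begin{equation}\label{hyp}
\tfrac12\,n\beta\log\log n\longrightarrow\tau\in[0,\infty],\qquad
\frac{\log(2+n\beta)}{\log\log n}\longrightarrow\nu\in[0,1).
\end{equation}
Up to subsequences, this covers the whole range $n\beta\le(\log n)^{1-c}$. Note that $\tau<\infty$ forces $\nu=0$.

\begin{Th}\label{T1}
Assume \eqref{hyp}. With probability tending to $1$, $\Pi$ is a set of consecutive integers containing an odd one.

If $\tau=\infty$, then $|\Pi|$ converges in law to $\big\lfloor 2+\frac{2}{1-\nu}+U\big\rfloor$, where $U$ is uniform on $(0,1)$.

If $\tau<\infty$, then $\p(|\Pi|\le4)\to1$ and $\p(|\Pi|=i)\to e^{-\tau}\int_0^1w_i(\tau u)\,du$, where
\[w_1(v)=1,\quad w_2(v)=2e^{v/2}-2,\quad w_3(v)=3e^v-4e^{v/2}+1,\quad w_4(v)=(v-2)e^v+2e^{v/2}.\]
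\end{Th}

The information carried by $S$ depends only on its chance of containing all of $\Pi$.

\begin{Th}\label{T2}
Assume \eqref{hyp}. Let $S=S_n$ be deterministic and $p=p_n:=\p(\Pi\subset S)$. Let $\tilde H$ be obtained from $H$ by resampling independently the entries $x_j$, $j\notin S$, and let $\tilde\lam$ be its largest eigenvalue. Then
\[\sup_{s\ge t}\Big|\p(\lam\le s,\ \tilde\lam\le t)-F(s)^{1-p}F(t)\Big|\longrightarrow0 .\]
In particular, $V_S(t)=F(t)^{2-p}-F(t)^2+o(1)$ uniformly in $t$.
\end{Th}

For the Chi array (even indices) and the diagonal (odd indices), we need no restriction on the rate at which $\beta$ vanishes.

\begin{Th}\label{T3}
\begin{enumerate}
\item[(i)] If $\beta\to0$, then $\sup_tV_{\rm chi}(t)\to0$.
\item[(ii)] If $\beta\to0$ and $\frac12n\beta\log\log n\to\tau\in[0,\infty]$, then uniformly in $t$,
\[V_{\rm diag}(t)=F(t)^{2-e^{-\tau}}-F(t)^2+o(1).\]
\item[(iii)] If $\beta>0$ is fixed, then $\liminf_n\sup_tV_{\rm chi}(t)>0$.
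\end{enumerate}
\end{Th}

\begin{rmk}
By (i), no statistic of the Chi array, however refined, predicts the fluctuations of $\lam$ at high temperature. The scale $\beta\asymp(n\log\log n)^{-1}$, which appears in \cite{Pak} as a change of normalizing sequences, is the scale at which the diagonal stops determining $\lam$. Above it, as long as $\beta\to0$, the eigenvalue is asymptotically independent of each of the two arrays, although it is a function of the pair.
\end{rmk}

\begin{cor}
Let $n\beta=2\gamma$ with $\gamma>0$ fixed. If $S$ contains no four consecutive integers, then $\lam$ is asymptotically independent of $(x_j)_{j\in S}$. This is false with five in place of four. If instead each index is put in $S$ with probability $\omega$, independently of everything else, then the joint law in Theorem \ref{T2} holds with $p=\omega^4$.
\end{cor}
\begin{proof}
Here $\tau=\infty$ and $\nu=0$, so $\p(|\Pi|=4)\to1$ and the first claim follows. The values of $p$ for the five sets $\{j\not\equiv i \bmod 5\}$ add up to $1+o(1)$, which gives the second. For random $S$, the variable $\p(\Pi\subset S\mid S)$ has mean $\omega^4+o(1)$. Its variance is at most the probability that two independent copies of $\Pi$ meet, which vanishes by Proposition \ref{shape}(a),(b). We apply Theorem \ref{T2} given $S$; it is uniform in $S$ because it holds for every sequence $S_n$.
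\end{proof}

We also obtain the probability that the Rayleigh bound is exact at the scale $1/\ell$.

\begin{cor}\label{rayleigh}
Under \eqref{hyp}, $\displaystyle\lim_{x\downarrow0}\limsup_{n\to\infty}\Big|\p\big(\lam-\max_ka_k\le x/\ell\big)-e^{-\tau}\Big|=0$.
\end{cor}

Section \ref{tools} contains the general tools, chiefly an exact formula for $\psi$. Sections \ref{sec1}, \ref{sec2} and \ref{sec3} prove the three theorems in turn. Corollary \ref{rayleigh} is proved at the end of Section \ref{sec2}.

\section{The top eigenvector and the spectral measure}\label{tools}

We set $\al=n\beta$. The constants $c,C>0$ may change from line to line, $n$ is large, and ``w.h.p.'' means with probability tending to $1$. For random quantities, $o(1)$ is meant in probability. We first recall some standard facts.

\begin{rmk}\label{logconcave}
On the convex set $\lam_1>\dots>\lam_n$, the density \eqref{density} has the form $e^{-\mathcal U}$ with $\operatorname{Hess}\mathcal U\ge\frac12$. Hence every $K$-Lipschitz function $X$ of the eigenvalues satisfies $\E e^{X-\E X}\le e^{K^2}$, see \cite{Led}. By Pr\'ekopa's theorem, $\lam$ has a log-concave density. With $\sigma^2=\Var\lam$, this density is therefore at most $1/\sigma$, and $\p(|\lam-\E\lam|\ge x\sigma)\le e^{1-x}$, see \cite[Section 5]{LV}.
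\end{rmk}

\begin{rmk}\label{chi}
Let $b\sim\chi(d)$ with any $d>0$. Then $\Var b^2=2d$ and, for Lipschitz $f$,
\[\E[bf'(b)]=\E[(b^2-d)f(b)],\qquad \Var f(b)\le\E f'(b)^2 .\]
The inequality is the Poincar\'e inequality of the Gamma law. Uniformly in $d$, the variable $b-\E b$ is sub-Gaussian and the density of $b$ is bounded on $[1,\infty)$. Finally, $b^2$ has the law of $Ge^{-2E/d}$, with $G\sim\chi^2(d+2)$ and $E\sim\mathrm{Exp}(1)$ independent.
\end{rmk}

As in \cite{DM}, we bound the operator norm by Frobenius norms of small blocks.

\begin{lem}\label{norm}
Let $r\ge2$ be an integer, $d=r(1+n\beta)$ and $x\ge\sqrt{2d}$. Then
\[\p\big(\|H\|>(1+2/r)x\big)\le n\,(ex^2)^{d/2}e^{-x^2/4}.\]
\end{lem}
\begin{proof}
Erase the $b_k$ with $k$ in a given class modulo $r$, and average over the $r$ classes. The result differs from $H$ by at most $\frac2r\max_k b_k$ in norm. So $\|H\|$ is at most $1+2/r$ times the largest Frobenius norm of a principal block on at most $r$ consecutive sites. Half the square of such a norm is dominated by a $\chi^2(d)$ variable. Chernoff's bound and a union bound conclude.
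\end{proof}

The spectral measure of $H$ at the first coordinate is $\mu=\sum_iq_i\delta_{\lam_i}$. By \cite{DE}, the vector $(q_i)$ has the Dirichlet law with all parameters $\beta/2$ and is independent of the eigenvalues. Write
\[\mu=q_1\delta_\lam+(1-q_1)\mu',\qquad\theta:=\frac{q_1}{1-q_1}.\]
Let $H'$, with entries $a_k',b_k'$, be the Jacobi matrix of size $n-1$ whose spectral measure is $\mu'$. Then $\theta$ is independent of $(\lam,H')$, and it is distributed as a ratio of independent Gamma variables with shapes $\beta/2$ and $(n-1)\beta/2$.

Let $u_k$ be the value at $\lam$ of the orthonormal polynomial of $\mu'$ of degree $k-1$, and let $K_k=u_1^2+\dots+u_k^2$. The next identity is the classical rule for adding a point mass to a measure, also known through double commutation \cite{GT}.

\begin{lem}\label{mass}
For $1\le k\le n-1$, we have $\displaystyle\sum_{j>k}\psi_j^2=\frac1{1+\theta K_k}$.
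\end{lem}
\begin{proof}
The minimum of $\int P^2d\mu'$ over polynomials of degree less than $k$ with $P(\lam)=1$ is $1/K_k$. The same minimum for $\mu$ is thus $q_1+(1-q_1)/K_k$. It also equals $q_1/\sum_{j\le k}\psi_j^2$, since the orthonormal polynomials of $\mu$ take the values $\psi_j/\sqrt{q_1}$ at $\lam$.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{sec1}

In this section and the next we assume \eqref{hyp}. By Lemma \ref{mass}, $\psi$ lives where $\log K_k$ crosses the independent level $-\log\theta$. We show that $\log K_k$ is close to a random walk, and then describe the crossing. Let $\p'$ be the law under which $H'$ is the matrix \eqref{H} of size $n-1$.

\begin{lem}\label{basic}
\begin{enumerate}
\item[(a)] $\lam/\ell\to1$ and $\|H\|/\ell\to1$ in probability.
\item[(b)] The density of $\lam$ is at most $C\ell$ on $[-2\ell,2\ell]$, and $\p(\lam-\lam_2\le x/\ell)\le Cx+o(1)$ uniformly in $x>0$.
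\item[(c)] If $\p'(H'\in A_n)\to0$, then $\p(H'\in A_n)\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), use $\lam\ge\max_ka_k$ and Lemma \ref{norm} with $r$ fixed and large.

Given the other eigenvalues, the density of $\lam$ is $e^{-t^2/4}$ times a nondecreasing function. If $|t|\le2\ell$, its values on $[t,t+1/\ell]$ are at least $c$ times its value at $t$. The latter is thus at most $C\ell$, and (b) follows.

Given $\lam=t$, the law of $H'$ has density proportional to $\det(t-H')^\beta\one_{\lam_2<t}$ with respect to $\p'$. This weight is at most $e^X$, where $X=\beta\sum_{i\ge2}\log\big((t-\lam_i)\vee\ell^{-2}\big)$, with equality if $\lam_2\le t-\ell^{-2}$. The Lipschitz constant of $X$ is at most $\beta\sqrt n\,\ell^2\to0$. By Remark \ref{logconcave}, $e^{X-\E'X}\to1$ in $L^2(\p')$, uniformly in $t$. Since $\p'$ is the law of a principal submatrix of $H$, we have $\p'(\lam_2\le t-\ell^{-2})\ge F(t-\ell^{-2})=F(t)-o(1)$. So, uniformly over $F(t)\ge\eta>0$,
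\[\p(H'\in A_n\mid\lam=t)\le\frac{\p'(H'\in A_n)+o(1)}{F(t)-o(1)}\longrightarrow0.\]
As $F(\lam)$ is uniform on $(0,1)$, this proves (c).
\end{proof}

Put $\Lambda=\log\ell^2$ and $\eps=\beta\Lambda/2$, so that $n\eps\to\tau$. Fix $\eta\in(0,1)$. Let $m=\lfloor(1-\eta)n\rfloor$ if $\tau<\infty$, and $m=\lfloor1/(\eta\eps)\rfloor$ if $\tau=\infty$. In both cases $\eps m=O(1)$ and $n/\log n\le m\le(1-\eta)n$.

Following Remark \ref{chi}, write under $\p'$
\[b_{k-1}'^{\,2}=G_k\exp\Big(-\frac{2E_k}{(n-k)\beta}\Big),\qquad2\le k\le m,\]
with independent standard exponentials $E_k$. Under $\p$, we sample $(G_k,E_k)_k$ from the same conditional law given $H'$, using independent randomness. Lemma \ref{basic}(c) then extends to events involving these variables. Set
\[v_k=(n-k)\eps,\qquad\zeta_k=\frac1\Lambda\log\frac{K_k}{K_{k-1}},\qquad\zeta_k^*=1-\nu+\frac{E_k}{v_k}.\]

\begin{lem}\label{steps}
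We have $\frac1m\sum_{k=2}^m|\zeta_k-\zeta_k^*|\to0$ in probability.
\end{lem}
\begin{proof}
Let $H_k'$ be the top left $k\times k$ corner of $H'$, and $\mu_k$ its spectral measure at the last coordinate vector $e_k$. Put $\rho_k=b_k'u_{k+1}/u_k$. The three-term recurrence reads $(\lam-H_k')(u_1,\dots,u_k)^T=\rho_ku_ke_k$, whence
\[\frac1{\rho_k}=\int\frac{d\mu_k(x)}{\lam-x},\qquad\frac{K_k}{u_k^2}=\rho_k^2\int\frac{d\mu_k(x)}{(\lam-x)^2}.\]
By Lemma \ref{basic}, w.h.p.\ $\lam\ge0.9\ell$ and every $\lam-H_k'$ has its spectrum in $[\ell^{-2},3\ell]$. Then $\log(\rho_k/\ell)$ and $\log(K_k/u_k^2)$ are $O(\Lambda)$ for all $k\le m$. They are $O(1)$ whenever $\mu_k(|x|>\ell/2)\le\ell^{-6}$.

Expanding over paths gives $\E'\int x^{2q}d\mu_k\le C_q(1+\al)^q$. So the last condition fails with $\p'$-probability at most $C_q\ell^{6-2q}(1+\al)^q$, which vanishes for large fixed $q$ because $\nu<1$. By Lemma \ref{basic}(c), it fails for only $o(m)$ indices under $\p$. Now
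\[\frac{K_k}{K_{k-1}}=\frac{K_k/u_k^2}{K_{k-1}/u_{k-1}^2}\cdot\frac{\rho_{k-1}^2}{b_{k-1}'^{\,2}}.\]
Hence $\zeta_k=1-\Lambda^{-1}\log G_k+E_k/v_k$, up to errors whose average absolute value is $o(1)$. Finally $\E'|\Lambda^{-1}\log G_k-\nu|\to0$ uniformly in $k\le m$, and we use Lemma \ref{basic}(c) again.
\end{proof}

Let $\kappa$ be the least $k$ with $\sum_{j\le k}\psi_j^2\ge\frac12$, let $j_0=2\kappa-1$, and fix $r=\lceil7/(1-\nu)\rceil$. For small $\delta>0$, let $\mathcal G_\delta$ be the event that $r+1<\kappa<n-r-1$, that no $g_j$ lies in $[\ell^{-1-\delta},\ell^{-1+\delta}]$, and that
\[\psi_\kappa^2\ge1-\ell^{-\delta},\qquad\sum_{|k-\kappa|\ge r}\psi_k^2\le\ell^{-10},\qquad\psi_{\kappa\pm(i+1)}\le\ell^{-\delta}\psi_{\kappa\pm i}\quad(0\le i\le r).\]
On this event, $j_0\in\Pi\subset[j_0-2r+2,\,j_0+2r-2]$.

\begin{Prop}\label{shape}
\begin{enumerate}
\item[(a)] $\lim_{\delta\to0}\liminf_n\p(\mathcal G_\delta)=1$.
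\item[(b)] $\p(\kappa\in J)\to0$ uniformly over deterministic sets $J$ with $|J|\le n^{3/4}$.
\item[(c)] For deterministic $S=S_n$, we have $\p(\Pi\subset S\mid\lam)=\p(\Pi\subset S)+o(1)$.
\end{enumerate}
\end{Prop}

\begin{proof}[Proof of Proposition \ref{shape} and Theorem \ref{T1}]
\emph{Step 1: the crossing.} Let $W=-\Lambda^{-1}\log\theta$. At $z>0$, the density of $\eps W$ is
\[\frac{2\,\Gamma(n\beta/2)}{\beta\,\Gamma(\beta/2)\Gamma((n-1)\beta/2)}\,e^{-z}\big(1+e^{-2z/\beta}\big)^{-\al/2}\longrightarrow e^{-z}.\]
By Scheff\'e's lemma, $\eps W$ converges to $\mathrm{Exp}(1)$ in total variation. It is independent of the $\sigma$-field $\mathcal H$ generated by $\lam$, $H'$ and the $E_k$.

Let $Z_k=\Lambda^{-1}\log K_k=\zeta_2+\dots+\zeta_k$. By Lemma \ref{mass}, for $2\le k\le m$ we have $\kappa=k$ exactly when $Z_{k-1}<W\le Z_k$. Note that
\begin{equation}\label{weights}
\eps\zeta_k^*=(1-\nu)\eps+\frac{E_k}{n-k}\le\frac{C_\eta(1+E_k)}m .
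\end{equation}
Lemma \ref{steps} and Kolmogorov's maximal inequality, transferred from $\p'$ to $\p$, give uniformly in $k\le m$
\[e^{-\eps Z_k}=(1+o(1))\,\pi_k,\qquad\pi_k:=(1-k/n)\,e^{-(1-\nu)\eps k}.\]
In particular $\p(2\le\kappa\le m)=1-\pi_m+o(1)$, and $\limsup_n\pi_m\to0$ as $\eta\to0$. We may therefore work on $\{2\le\kappa\le m\}$ and let $\eta\to0$ at the end.

Put $y_-=W-Z_{\kappa-1}$ and $y_+=\zeta_\kappa^*-y_-$. By Lemma \ref{steps}, $\eps\sum_{k\le m}|\zeta_k-\zeta_k^*|\to0$. Hence the law of $(\kappa,y_-)$ given $\mathcal H$, restricted to $2\le\kappa\le m$, is within $o(1)$ in total variation of the measure with density
\begin{equation}\label{quenched}
\eps\pi_k\one\{0<y\le\zeta_k^*\},\qquad2\le k\le m.
\end{equation}

\emph{Step 2: two consequences.} By \eqref{weights} and the Cauchy--Schwarz inequality, \eqref{quenched} gives mass $o(1)$ to any $\mathcal H$-measurable set of $o(m)$ indices. This proves (b). With Lemma \ref{steps}, it also shows that for each fixed integer $i$,
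\begin{equation}\label{near}
\zeta_{\kappa+i}=\zeta_{\kappa+i}^*+o(1),\qquad\text{and}\quad\zeta_{\kappa+i}=1-\nu+o(1)\ \text{ if }\tau=\infty .
\end{equation}
For the second claim we used that $\min_{k\le m}v_k\to\infty$ when $\tau=\infty$.

Next let $B=B_n$ be a deterministic Borel set. The mass that \eqref{quenched} gives to $\{(k,y,\zeta_k^*-y)\in B\}$ is, under $\p'$, a sum of independent terms with total variance $O(1/m)$, by \eqref{weights}. Therefore
\begin{equation}\label{LLN}
\p\big((\kappa,y_-,y_+)\in B\mid\mathcal H\big)=Q(B)+o(1),
\end{equation}
where $Q$ is the deterministic measure on $\{2,\dots,m\}\times(0,\infty)^2$ with density
\begin{equation}\label{Q}
\eps\pi_k\,v_k\,e^{-v_k(y_-+y_+-1+\nu)}\,\one\{y_-+y_+>1-\nu\}.
\end{equation}
Under $Q$, each of $y_\pm$ has density at most $\sum_k\eps\pi_k\le1/(1-\nu)$.

\emph{Step 3: the eigenvector.} For $i\ge1$ put $y_{-i}=W-Z_{\kappa-i}$ and $y_i=Z_{\kappa+i-1}-W$. Lemma \ref{mass} reads
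\[\sum_{k\le\kappa-i}\psi_k^2=\frac1{1+\ell^{2y_{-i}}},\qquad\sum_{k\ge\kappa+i}\psi_k^2=\frac1{1+\ell^{2y_i}}.\]
By \eqref{near}, $y_{\pm1}=y_\pm+o(1)$ and $y_{\pm(i+1)}-y_{\pm i}\ge1-\nu+o(1)$, with equality if $\tau=\infty$. If $y_\pm\ge2\delta$, it follows that $\psi_\kappa\to1$ and $\psi_{\kappa\pm i}=(1+o(1))\ell^{-y_{\pm i}}$. Thus, for fixed $i\ge2$,
\[g_{j_0\pm1}=\ell^{-y_\pm+o(1)},\qquad g_{j_0\pm i}\le\ell^{-2y_\pm-(i-2)(1-\nu)+o(1)},\]
with equality if $i=2$ or $\tau=\infty$. In the remaining case $\nu=0$ and $i\ge3$, and the bound is below $\ell^{-1-\delta}$.

By \eqref{LLN} and the density bound, outside an event of probability $O(\delta)+o(1)$ we have $y_\pm\ge2\delta$, and none of the exponents $y_\pm$ and $2y_\pm+(i-2)(1-\nu)$, $2\le i\le2r$, is within $2\delta$ of $1$. Up to an event of vanishing probability, $\mathcal G_\delta$ then holds and
\begin{equation}\label{Pi}
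\Pi-j_0=\{0\}\cup\{\pm1:\ y_\pm<1\}\cup\{\pm i:\ i\ge2,\ 2y_\pm+(i-2)(1-\nu)<1\}.
\end{equation}
This proves (a), and shows that $\Pi$ is w.h.p.\ an interval containing $j_0$. Since \eqref{Pi} expresses $\Pi$ as a function of $(\kappa,y_-,y_+)$, claim (c) follows from \eqref{LLN}.

\emph{Step 4: the size of $\Pi$.} If $\tau=\infty$, then \eqref{Q} shows that $(y_-,y_+)$ converges in law to $(1-\nu)(1-U,U)$. For this limit, \eqref{Pi} is the set of integers in
\[\Big(-\frac1{1-\nu}-2U,\ \frac1{1-\nu}+2-2U\Big).\]
This interval has length $2+\frac2{1-\nu}$ and a uniform position modulo $1$, which gives the stated law.

If $\tau<\infty$, then $|\Pi|=1+\sum_\pm(\one_{y_\pm<1}+\one_{y_\pm<1/2})$, which is at most $4$ since $y_-+y_+>1$. The density \eqref{Q} equals
\[n^{-1}e^{-n\eps}\,v_k^2\,e^{v_k(2-y_--y_+)}\,\one\{y_-+y_+>1\}.\]
Its integral over the region $\{|\Pi|=i\}$ is $n^{-1}e^{-n\eps}w_i(v_k)$. The sum over $k$ is a Riemann sum, and letting $\eta\to0$ gives the announced limit.
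\end{proof}

\section{Proof of Theorem \ref{T2}}\label{sec2}

The claim is immediate along sequences with $F(t)\to0$ or $F(s)\to1$. So we fix sequences $s\ge t$ with $c\le F(t)\le F(s)\le1-c$. By Lemma \ref{basic}, moving the argument of $F$ by $o(1/\ell)$ changes its value by $o(1)$.

Split $\{1,\dots,n\}$ into intervals $I_i$ of length of order $\sqrt n$, called blocks. Let $\xi_i$ and $\tilde\xi_i$ be the largest eigenvalues of the corresponding principal submatrices of $H$ and $\tilde H$. The pairs $(\xi_i,\tilde\xi_i)$ are independent. Since $\xi_i\le\lam$,
\begin{equation}\label{intensity}
\sum_i\p(\xi_i>x)\le-\log F(x).
\end{equation}
Let $I_\iota$ be the block containing $\kappa$. Call a site $k$ \emph{high} if $a_k>0.9\ell$. This has probability at most $n^{-0.81}$, so w.h.p.\ no block has two high sites. Let $\mathcal G$ be the intersection of that event with $\mathcal G_\delta$ and with
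\[\lam\ge0.99\ell,\qquad\|H\|\le2\ell,\qquad\lam-\lam_2\ge\ell^{-2},\qquad[\kappa-r-1,\kappa+r+1]\subset I_\iota .\]
By Lemma \ref{basic} and Proposition \ref{shape}(b), $\p(\mathcal G)=\p(\mathcal G_\delta)-o(1)$. We record three facts that hold on $\mathcal G$.

First, $a_\kappa\ge0.98\ell$, by the eigenvalue equation at $\kappa$. So $\kappa$ is the only high site of $I_\iota$.

Second, let $\phi$ be the normalized restriction of $\psi$ to $[\kappa-r,\kappa+r]$. Then
\begin{equation}\label{local}
\xi_\iota\ge\langle\phi,H\phi\rangle\ge\lam-\ell^{-3}.
\end{equation}
A unit vector $v$ supported in another block satisfies $\langle v,Hv\rangle\le\lam-\ell^{-2}(1-\langle v,\psi\rangle^2)\le\lam-\ell^{-2}/2$. Hence $\iota$ is the index maximizing $\xi_i$.

Third,
\begin{equation}\label{big}
x_j\ge1\quad\text{for every even }j\in\Pi .
\end{equation}
Indeed, let $j=2k$ with $k\ge\kappa$, the other side being symmetric. Since $k+1$ is not high,
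\[b_k\ge b_k\psi_k=(\lam-a_{k+1})\psi_{k+1}-b_{k+1}\psi_{k+2}\ge0.08\,\ell\,\psi_{k+1}\ge0.04\,\ell g_j\ge0.04\,\ell^{\delta}.\]

\begin{lem}\label{survive}
The symmetric difference of $\{\lam>s,\ \tilde\xi_\iota>t\}$ and $\{\lam>s,\ \Pi\subset S\}$ has probability tending to $0$.
\end{lem}
\begin{proof}
By Proposition \ref{shape}(a), it is enough to work on $\mathcal G\cap\{\lam>s\}$ with $\delta$ fixed.

\emph{Step 1: two upper bounds.} Put $\bar x_j=(\E x_j^2)^{1/2}$. We claim that, outside an event of vanishing probability,
\begin{equation}\label{upper}
\lam\le s+\frac{\log\ell}\ell,\qquad\text{and}\qquad x_j\le\bar x_j+\ell^{\delta/2}\ \text{ for all }j\notin\Pi\text{ with }|j-j_0|\le2r .
\end{equation}
Let $B_k$ be the event that $k$ is the only high site of its block $I_i$ and that $\xi_i>s-\ell^{-1-\delta/2}$. By \eqref{intensity}, $\sum_k\p(B_k)=O(1)$.

Suppose that $\kappa=k$ and the first bound fails. Lower $a_k$ by $(\log\ell)/(2\ell)$. By \eqref{local}, the new matrix lies in $B_k$, and the joint density of the entries has been multiplied by at least $\ell^{1/5}$.

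Suppose that $\kappa=k$ and the second bound fails for a given $j$. Lower $x_j$ by $1$. This lowers $\langle\phi,H\phi\rangle$ by at most $2g_j\le2\ell^{-1-\delta}$, so the new matrix again lies in $B_k$. At $x\ge\bar x_j$, the logarithmic derivative of the density of $x_j$ is at most $-(x-\bar x_j)/2$. So the density has been multiplied by at least $\exp(\ell^{\delta/2}/4)$.

Both maps are translations. Hence \eqref{upper} fails with probability at most $o(1)\sum_k\p(B_k)\to0$.

\emph{Step 2: if $\Pi\subset S$, the eigenvalue survives.} Given $H$, the resampled entries with $|j-j_0|\le2r$ satisfy $\tilde x_j\ge\bar x_j-\ell^{\delta/2}$ w.h.p. None of these indices is pivotal, so \eqref{local} and \eqref{upper} give
\[\tilde\xi_\iota\ge\langle\phi,\tilde H\phi\rangle\ge\lam-C\ell^{-1-\delta/2}.\]
This exceeds $t$ unless $s<\lam\le s+C\ell^{-1-\delta/2}$, which has vanishing probability.

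\emph{Step 3: otherwise it does not.} If $2k-1\notin S$, then $a_k$ is independent of $\tilde H$. So the event $\{\tilde\xi_\iota>t,\ j_0\notin S\}$ has, within $\mathcal G$, probability at most $\sum_i\p(\tilde\xi_i>t)\,|I_i|\,n^{-0.81}\to0$.

If $j_0\in S$, then $\kappa$ is also a high site of $\tilde H$, and w.h.p.\ the only one in its block. Then $\kappa=k_\iota$, where $k_i$ maximizes $\tilde a_k$ over $I_i$. Condition on $\tilde H$. Fix $i$ with $\tilde\xi_i>t$, and $j\notin S$ with $|j-(2k_i-1)|\le2r$. Condition also on the entries of $H$ other than $x_j$, which leaves the law of $x_j$ unchanged.

As a function of $x_j$, the eigenvalue $\lam$ is convex with derivative $g_j$. So the values of $x_j$ for which $s<\lam\le s+(\log\ell)/\ell$ and $g_j\ge\ell^{-1+\delta}$ lie in an interval of length $\ell^{-\delta}\log\ell$. By \eqref{big}, we need only consider values where the density of $x_j$ is bounded by a constant. Summing over $i$ and $j$, the event $\{\tilde\xi_\iota>t,\ j_0\in S,\ \Pi\not\subset S\}$ contributes at most $C\ell^{-\delta}\log\ell\sum_i\p(\tilde\xi_i>t)+o(1)\to0$.
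\end{proof}

We can now conclude. By \eqref{local}, $\max_i\xi_i=\lam+o(1/\ell)$, and likewise for $\tilde H$. By Proposition \ref{shape}(b), uniformly in $i$,
\[F(t)\,\p(\xi_i>t)\le\p\big(\xi_i=\max_{i'}\xi_{i'}\big)\le\p(\kappa\in I_i)+o(1)\longrightarrow0.\]
Consequently $\sum_i\p(\xi_i>x)=-\log F(x)+o(1)$ and $F_i(x):=\prod_{i'\ne i}\p(\xi_{i'}\le x)=F(x)+o(1)$, uniformly in $i$ and $x\ge t$. Using in turn the independence of the blocks, Lemma \ref{survive} and Proposition \ref{shape}(c), we get
\begin{align*}
\sum_i\p(\xi_i>s,\ \tilde\xi_i>t)
&=\sum_i\E\,\frac{\one\{\xi_i=\max_{i'}\xi_{i'}>s,\ \tilde\xi_i>t\}}{F_i(\xi_i)}\\
&=\E\,\frac{\one\{\lam>s,\ \Pi\subset S\}}{F(\lam)}+o(1)\ =\ -p\log F(s)+o(1).
\end{align*}
By inclusion--exclusion,
\[\p(\lam\le s,\ \tilde\lam\le t)=\prod_i\big(1-\p(\xi_i>s\text{ or }\tilde\xi_i>t)\big)+o(1)=F(s)^{1-p}F(t)+o(1).\]
Since $V_S(t)=\p(\lam\le t,\ \tilde\lam\le t)-F(t)^2$, the theorem is proved.\qed

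\begin{proof}[Proof of Corollary \ref{rayleigh}]
Taking $\delta$ and $F(s)$ small, we may assume $\mathcal G$ and \eqref{upper}. We have $(\lam-a_\kappa)\psi_\kappa=b_{\kappa-1}\psi_{\kappa-1}+b_\kappa\psi_{\kappa+1}$. The event $|\Pi|=1$ has limiting probability $e^{-\tau}$. If $\tau<\infty$, the $\bar x_j$ are bounded, so on this event \eqref{upper} gives $\lam-a_\kappa=o(1/\ell)$.

If $|\Pi|>1$, then w.h.p.\ one of $j_0\pm1$ is pivotal, and \eqref{big} gives $\lam-a_\kappa\ge\ell^{-1+\delta}/2$. For $k\ne\kappa$ we have $\lam-a_k\ge(\lam-\lam_2)(1-\psi_k^2)\ge(\lam-\lam_2)/2$. Lemma \ref{basic}(b) concludes.
\end{proof}

\section{Proof of Theorem \ref{T3}}\label{sec3}

We may pass to subsequences. If $\al\le(\log n)^{3/4}$, we can assume \eqref{hyp}. Theorem \ref{T1} then gives $p\to0$ for the Chi array and $p\to e^{-\tau}$ for the diagonal, and Theorem \ref{T2} yields (i) and (ii).

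From now on $\al\ge(\log n)^{3/4}$ and $\beta$ is bounded, with constants depending on the bound. In particular $\tau=\infty$. Put $L=\log(2+1/\beta)$. The plan is to show that the position of $\psi$ is spread out, and then to use hypercontractivity, in the spirit of \cite{BKS}. The first lemma adapts the summation by parts argument of Ledoux and Rider \cite{LR} to small $\beta$.

\begin{lem}\label{apriori}
We have $\sigma\ge c\,\al^{-1/6}/L$, and
\[\E(\lam-2\sqrt\al)^2\le CL^2\al^{-1/3},\qquad\E\|\psi\|_\infty^4\le CL\al^{-2/3},\qquad\E\sum_k(k-1)\psi_k^2\le\frac{CL\al^{1/3}}\beta .\]
\end{lem}
\begin{proof}
Extend $\psi$, $a$ and $b$ by zeros. Put $D=\sum_{k=0}^n(\psi_{k+1}-\psi_k)^2$ and $T=\frac{\sqrt\al}n\sum_k(k-1)\psi_k^2$. Note that $\|\psi\|_\infty^2\le\frac12\sum_k|\psi_{k+1}^2-\psi_k^2|\le\sqrt D$. Since $\E b_k\le\sqrt\al\,(1-\frac k{2n})$,
\[\lam\le2\sqrt\al-T-\tfrac12\sqrt\al\,D+\mathcal E,\qquad\mathcal E:=\sum_ka_k\psi_k^2+2\sum_k(b_k-\E b_k)\psi_k\psi_{k+1}.\]

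Let $h=\lceil\al^{1/3}\rceil$ and $J_i=(ih,(i+1)h]$ for $i\ge0$. Let $\sqrt h\,Y_i$ be the largest absolute value of a partial sum of $(a_k)_{k\in J_i}$ or of $(b_k-\E b_k)_{k\in J_i}$. By Doob's inequality, the $Y_i$ are uniformly sub-Gaussian. Let $s_i$ and $D_i$ be the sums of $\psi_k^2$ and of $(\psi_{k+1}-\psi_k)^2$ over $k\in J_i\cup J_{i+1}$. Summation by parts on each $J_i$ gives
\[|\mathcal E|\le C\sum_i\sqrt h\,Y_i\Big(\frac{s_i}h+\sqrt{s_iD_i}\Big)\le\tfrac14\sqrt\al\,D+C\al^{-1/6}\sum_i(1+Y_i^2)s_i .\]
Moreover $T\ge\frac12\beta\al^{-1/6}\sum_iis_i$ and $\sum_is_i\le2$. Therefore
\begin{equation}\label{energy}
\lam+\tfrac14\sqrt\al\,D+\tfrac12T\le2\sqrt\al+\al^{-1/6}R,\qquad R:=2\max_i\big(C+CY_i^2-\beta i/4\big)_+ .
\end{equation}
Bounding the maximum by a sum gives $\E e^{cR}\le C(1+1/\beta)$, so $\E R^2\le CL^2$.

For a lower bound, test $H$ on the unit vector $v_k=\sqrt{2/(h+1)}\,\sin\frac{\pi k}{h+1}$, $k\le h$. This gives $\lam\ge G+G'$, where $G=\sum a_kv_k^2$ and $G'=2\sum b_kv_kv_{k+1}$ are independent. The variable $G$ is centered Gaussian with variance of order $\al^{-1/3}$. Also $\Var G'\le C\al^{-1/3}$ and
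\[\E G'\ge2\sqrt{\al-h\beta-1}\,\cos\tfrac\pi{h+1}\ge2\sqrt\al-C\al^{-1/6}.\]
Together with \eqref{energy}, this proves the three moment bounds. It also gives
\[\p\big(\lam\ge\E\lam+L\al^{-1/6}\big)\ge\tfrac12\,\p\big(G\ge CL\al^{-1/6}\big)\ge e^{-CL^2}.\]
By Remark \ref{logconcave}, $L\al^{-1/6}/\sigma\le1+CL^2$.
\end{proof}

In the next two lemmas $\beta\to0$. We set
\[\Delta=\frac\al{20(\ell+\sqrt\al)},\qquad A=\ell+\Delta,\qquad q=\lceil\al^{1/10}/\beta\rceil,\qquad n_0=n-q .\]
Since $\ell\le2\al^{2/3}$, we have $\Delta\to\infty$ and $A\le3\al^{2/3}$. Also $A^2/4\ge\log n+c\al$.

\begin{lem}\label{bottom}
W.h.p.\ $\lam>A+\Delta$. Moreover $\p(\max_ka_k>A)\le e^{-c\al}$, and
\[\E\Big[\one_{\lam\ge A+\Delta}\sum_{k\ge n_0}\psi_k^2\Big]\le e^{-c\al^{1/10}}.\]
\end{lem}
\begin{proof}
Let $k$ maximize $a_k$ among odd $k\le n/2$. W.h.p.\ $a_k\ge\ell-1$, $a_{k+1}\ge-\ell$ and $b_k^2\ge\al/3$. If also $\lam\le\ell+2\Delta$, the $2\times2$ minor of $\ell+2\Delta-H$ at $k$ is nonnegative. This gives $\al/3\le(2\Delta+1)(2\ell+2\Delta)\le0.3\al$, a contradiction. The second claim is a union bound.

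The bottom right $2q\times2q$ corner $B$ of $H$ is the matrix \eqref{H} of size $2q$. Apply Lemma \ref{norm} to it with $r=\lceil A\rceil$ and $x=A-2$. Here $d\le C\al^{23/30}$, so $\p(\|B\|>A)\le e^{-c\al}$. For $k\ge n_0$, a path of length $q-1$ from $k$ stays in this corner. Hence $\lam^{q-1}\psi_k=(B^{q-1}\psi)_k$, with $\psi$ restricted to the corner on the right. When $\|B\|\le A$ and $\lam\ge A+\Delta$, we get
\[\sum_{k\ge n_0}\psi_k^2\le(1+\Delta/A)^{2-2q}.\]
If $\al\ge\log n$, then $\Delta/A\ge c$. Otherwise $\Delta/A\ge1/\ell$ and $1/\beta\ge n/\log n$. In both cases the right side is at most $e^{-c\al^{1/10}}$.
\end{proof}

\begin{lem}\label{spread}
For large $n$, we have $\sum_{k\le n_0}(\E\psi_k^2)^2\le\beta^{1/50}\sigma^2$.
\end{lem}
\begin{proof}
Keep $(\lam,H')$ and replace $\theta$ by an independent copy $\hat\theta$. The new eigenvector $\hat\psi$ has the law of $\psi$, and $(\E\psi_k^2)^2\le\E\psi_k^2\hat\psi_k^2$ by Jensen's inequality. By Lemma \ref{apriori}, it suffices to show that
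\begin{equation}\label{overlap}
\E\sum_{k\le n_0}\psi_k^2\hat\psi_k^2\le CL\beta^{1/30}\al^{-1/3}.
\end{equation}

The logarithm of a Gamma variable of shape $\beta/2$ has density at most $\beta$, hence so does $\log\theta$. The event $\beta<\hat\theta/\theta<1/\beta$ thus has probability at most $2\beta L$. Its contribution to \eqref{overlap} is at most $(2\beta L\,\E\|\psi\|_\infty^4)^{1/2}\le CL\beta^{1/2}\al^{-1/3}$.

By symmetry, it remains to consider $\hat\theta\ge\theta/\beta$. Let $j$ be the first index with $\sum_{k\le j}\psi_k^2>\sqrt\beta$. If $j<n$, Lemma \ref{mass} gives $\theta K_j>\sqrt\beta$, so $\hat\theta K_j>\beta^{-1/2}$ and $\sum_{k>j}\hat\psi_k^2\le\sqrt\beta$. In all cases,
\[\sum_{k\ne j}\psi_k^2\hat\psi_k^2\le\sqrt\beta\,\big(\|\psi\|_\infty^2+\|\hat\psi\|_\infty^2\big),\]
whose expectation is at most $CL\beta^{1/2}\al^{-1/3}$.

The term $k=j$ contributes at most $\E\|\psi\|_\infty^4\le CL\al^{-2/3}$, which suffices if $\al\ge\beta^{-1/10}$. Suppose that $\al<\beta^{-1/10}$. The case $j=1$ contributes at most $\E\psi_1^2=1/n\le\beta$. For $2\le j\le n_0$, the eigenvalue equation at $j-1$ gives
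\[b_{j-1}\psi_j\le2\|H\|\psi_{j-1}\le2\|H\|\beta^{1/4}.\]
Each $b_k$ with $k<n_0$ has parameter $d\ge\al^{1/10}\ge30$, and $\p(\chi(d)\le x)\le x^d$. So they all exceed $\beta^{1/10}$, except with probability at most $n\beta^3\le\beta$. By Gerschgorin's theorem, $\E\|H\|^2\le C(\al+\log n)\le C\beta^{-1/10}$. The term $k=j$ therefore contributes at most $C\beta^{1/5}\le C\beta^{1/6}\al^{-1/3}$.
\end{proof}

We shall use Talagrand's inequality \cite{Tal} in its Gaussian form \cite{CEL}: for a Lipschitz function $f$ of a standard Gaussian vector,
\[\Var f\le C\sum_j\frac{\|\partial_jf\|_2^2}{1+\log(\|\partial_jf\|_2/\|\partial_jf\|_1)}.\]
Separating the indices according to whether the ratio of norms exceeds $M\ge2$, we obtain
\begin{equation}\label{talagrand}
\Var f\le\frac C{\log M}\sum_j\|\partial_jf\|_2^2+CM^2\sum_j\|\partial_jf\|_1^2 .
\end{equation}
For $d\ge1$, the law $\chi(d)$ has a log-concave density with respect to the standard Gaussian, so it is a $1$-Lipschitz image of it \cite{Caf}. Hence \eqref{talagrand} holds for independent variables of law $\mathcal N(0,2)$ or $\chi(d)$ with $d\ge1$.

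\begin{proof}[Proof of (i) and (ii)]
We must show that $V_{\rm chi}$ and $V_{\rm diag}$ tend to $0$ uniformly. By Lemma \ref{bottom}, we may take $t\ge A+\Delta$. Fix $\eta>0$. Let $\varphi$ be smooth and nondecreasing, equal to $0$ below $t$ and to $1$ above $t+\eta\sigma$, with $\varphi'\le2/(\eta\sigma)$. By Remark \ref{logconcave}, $\Phi=\varphi(\lam)$ is within $\sqrt\eta$ of $\one_{\lam>t}$ in $L^2$. So it suffices to prove $\Var f\to0$ for $f=\E[\Phi\mid b]$ and for $f=\E[\Phi\mid a]$. Constants may now depend on $\eta$.

Put $X_k=\partial_{a_k}\Phi=\varphi'(\lam)\psi_k^2$, and note that $0\le\partial_{b_k}\Phi\le X_k+X_{k+1}$. Since $\sigma^{-1}\le CL\al^{1/6}\le C\al^{3/2}$, Lemmas \ref{bottom} and \ref{spread} give
\[\sum_{k\ge n_0}\E X_k^2\to0,\qquad\sum_{k\le n_0}(\E X_k)^2\le C\beta^{1/50}.\]
By the Poincar\'e inequality, integrating out the variables of index $k\ge n_0$ changes $\Var f$ by $o(1)$. It does not increase the norms of the other derivatives. We then apply \eqref{talagrand} with $M=\beta^{-1/200}$ and get, for both choices of $f$,
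\begin{equation}\label{gain}
\Var f\le\frac CL\,\E|\nabla f|^2+o(1).
\end{equation}
It remains to bound $|\nabla f|$, which we do by integrating by parts in the \emph{hidden} variables.

Let $f=\E[\Phi\mid b]$. We have $\E[X_k\mid b]=\frac12\E[a_k\Phi\mid b]$, so Bessel's inequality gives $\sum_k\E[X_k\mid b]^2\le\frac12$. Hence $|\nabla f|^2\le2$, and \eqref{gain} proves (i).

Let $f=\E[\Phi\mid a]$. The event $\max_ka_k>A$ contributes at most $C\sigma^{-2}e^{-c\al}\to0$ to $\E|\nabla f|^2$. Outside it, $\lam-a_k\ge\Delta$ whenever $\varphi'(\lam)\ne0$, and the eigenvalue equation gives
\[2\Delta X_k\le b_{k-1}\partial_{b_{k-1}}\Phi+b_k\partial_{b_k}\Phi .\]
By Remark \ref{chi}, $\E[b_k\partial_{b_k}\Phi\mid a]=\Cov(b_k^2,\Phi\mid a)$ and $\Var b_k^2\le2\al$. Bessel's inequality now gives
\[|\nabla f|^2\le\frac{2\al}{\Delta^2}\le C\Big(1+\frac{\log n}\al\Big)\le C\Big(1+\frac L\al\Big).\]
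By \eqref{gain}, $\Var f\le C/L+C/\al+o(1)\to0$, which proves (ii).
\end{proof}

\begin{proof}[Proof of (iii)]
Let $\beta$ be fixed. By Lemma \ref{apriori}, $\sigma\le C\al^{-1/6}$, and there is $k_1\le C\al^{1/3}$ with $\E\sum_{k\le k_1}\psi_k^2\ge\frac12$. Put $Z=\sum_{k\le k_1}b_k^2$. By Remark \ref{chi} and the eigenvalue equation,
\begin{align*}
\Cov(\lam,Z)&=2\,\E\sum_{k\le k_1}b_k\psi_k\psi_{k+1}\ \ge\ \E\sum_{k\le k_1}(\lam-a_k)\psi_k^2\\
&\ge\sqrt\al-\E|\lam-2\sqrt\al|-\E\max_k|a_k|\ \ge\ \tfrac12\sqrt\al .
\end{align*}
Since $\Var Z\le2k_1\al$, we get $\Var\E[\lam\mid b]\ge1/(8k_1)\ge c\sigma^2$. On the other hand, Minkowski's inequality and Remark \ref{logconcave} give
\[\big(\Var\E[\lam\mid b]\big)^{1/2}\le\int_{\mathbb R}V_{\rm chi}(t)^{1/2}\,dt,\qquad V_{\rm chi}(t)\le e^{1-|t-\E\lam|/\sigma}.\]
If $\sup_tV_{\rm chi}(t)$ tended to $0$ along a subsequence, the integral would be $o(\sigma)$, a contradiction.
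\end{proof}

\end{document}
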